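# Provenance for Parity Games beyond Commutative Semirings: Strategy Analysis with Self-Similar Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sum-of-Strategies Theorem of Grädel, Lücking and Naaf evaluates the fixed-point formula for the winning region of a finite Büchi game in a commutative, absorptive, fully continuous semiring, and identifies the result with a sum over winning strategies. Such values depend only on how often each edge occurs in a strategy tree. We prove the theorem for finite parity games and arbitrary absorptive operations that preserve binary joins in each argument, on any complete lattice whose join commutes with infima of chains. The operations need not be commutative, associative or continuous. This covers the order of moves and worst-case costs of individual plays.

In this generality, absorption-dominant strategies no longer suffice. We determine their exact replacement: the sum ranges over the finitely many *self-similar* winning strategies, and there is a valuation for which none of them can be omitted. For Büchi games we also give a closed form with polynomially many operations and one-variable greatest fixed points.

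## 1 Introduction

The winning region of an infinite game on a finite graph can often be written as a nested fixed point. Provenance analysis evaluates this expression in a domain richer than the Booleans, in order to learn how the game is won. The approach comes from database theory [12]. It was brought to games by Grädel and Tannen [11], and to full fixed-point logic by Dannert, Grädel, Naaf and Tannen [3].

For Büchi games, the central result is the Sum-of-Strategies Theorem of Grädel, Lücking and Naaf [10]. Annotate the edges of a finite game with elements of a commutative, absorptive, fully continuous semiring. The value of the winning formula is then the sum of the values of the *absorption-dominant* winning strategies, which are those whose multiset of edges is minimal. The authors indicate that the theorem extends to parity games, and [3] contains a corresponding result for model-checking games.

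These results use one commutative product for two purposes: to compose consecutive moves, and to combine the alternatives of the opponent. A strategy is thereby reduced to a multiset of edges. We lose the order of the edges, and we lose whether two occurrences lie on the same play. The full version of [10] accordingly names cost analysis as a limitation of the method.

We remove this restriction. Values come from a complete lattice whose join $+$ commutes with infima of chains. Each edge of Player 0 and each position of Player 1 carries its own operation. We require only that this operation distributes over $+$ in each argument and lies below each of its arguments. A strategy tree is evaluated as a greatest fixed point, which agrees with [10] in the semiring case. Our main result (Theorem 15) says that for every such valuation $\pi$ of a finite parity game,
$$\pi[\![\mathsf{win}_0(v)]\!]=\sum\{\pi[\![S]\!]\mid S\text{ is a self-similar winning strategy from }v\}.$$
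Here a strategy is *self-similar* if, whenever a play returns to a position, the entire remaining strategy is the same as at the earlier visit. The theorem of [10] follows as a special case. With absorption-dominant strategies as the index set, the general statement would be false (Example 16).

The proof has a combinatorial and an algebraic part. The combinatorial part shows that every winning strategy contains a self-similar winning strategy as a tree minor. Among prefix-independent objectives, this property characterises those for which Player 0 can win positionally on finite graphs (Theorem 6). The closest earlier work is that of Marcinkowski and Truderung [14] and Duparc [4], where *persistent* strategies are shown to suffice for conditions closed under subsequences.

The algebraic part cannot use absorptive polynomials, on which [3, 10] rely. We instead eliminate one variable at a time, using the fact that greatest fixed points of suitable functions distribute over sums. The order dual of this law was proved for polynomials on Heyting algebras by Ghilardi, Gouveia and Santocanale [9]. We need it for lattices that may fail to be distributive. For least fixed points over non-commutative absorptive semirings, the relevant pruning argument is known from Esparza, Kiefer and Luttenberger [8].

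We draw three kinds of consequences.

**Play tracking.** Annotating edges by subword-closed languages records the order of moves on each play. The minimal elements of the resulting value correspond bijectively to the self-similar winning strategies. Hence, in every finite parity game, our index set is the least one that works for all valuations (Theorem 20).

**Budgets.** If edges carry vectors of non-negative costs, the same formula yields the set of budgets with which Player 0 can win without overspending on any play. For reachability games, a fixed-point computation of this kind was given by Brihaye and Goeminne [2].

**Evaluating the sum.** For Büchi games with $n$ positions, $n^2$ greatest fixed points in one variable, each of a circuit of polynomial size, suffice (Theorem 22). In commutative semirings, Naaf [15] needs only polynomially many sums, products and infinitary powers. Without commutativity, exponentially many of these operations can be necessary (Proposition 23).

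## 2 Parity Games and Strategies

A *game* $\mathcal G$ consists of a finite graph $(V,E)$ in which every successor set $vE$ is non-empty, a partition $V=V_0\,\dot\cup\,V_1$, a colouring $\Omega\colon V\to C$, and an *objective* $W\subseteq C^\omega$. Player $i$ chooses the successor at positions in $V_i$. Player 0 wins a play if its colour sequence is in $W$. We put $n=|V|$.

In a *parity game*, $C=\{0,\dots,d\}$, and Player 0 wins if the least colour seen infinitely often is even. A *Büchi game* is the case $d=1$, with target set $F=\Omega^{-1}(0)$.

A *step* at $v$ is a pair $(v,N)$, where $N=\{w\}$ for some $w\in vE$ if $v\in V_0$, and $N=vE$ if $v\in V_1$. As in [10, 11], we view strategies of Player 0 as trees.

**Definition 1.** A *strategy* from $v$ is a non-empty set $S$ of finite paths from $v$, closed under non-empty prefixes, such that for each node $\rho\in S$,
$$\operatorname{step}(\rho):=(\operatorname{last}(\rho),\{w\mid \rho w\in S\})$$
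is a step. It is *winning* if Player 0 wins all its infinite branches.

We write $\sqsubseteq$ for the prefix order and $S_\rho$ for the substrategy at $\rho$, which is a strategy from $\operatorname{last}(\rho)$. A strategy is *positional* if its steps depend only on the current position. It is *persistent* if this holds within each single play. The *edge profile* of $S$ lists the number $\#_e(S)\in\mathbb N\cup\{\infty\}$ of occurrences of each edge $e$. A strategy from $v$ is *absorption-dominant* if its profile is pointwise minimal among all strategies from $v$.

An objective is *prefix-independent* if adding or removing a finite prefix does not affect membership. It is *half-positional* if, in every finite game with this objective, Player 0 has a positional winning strategy from each position from which they win. Parity, Rabin and mean-payoff objectives have both properties [5, 6, 7]. In parity games, one positional strategy wins from the whole winning region [6].

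**Example 2.** In our running example all positions have colour $0$, so every strategy wins. At $u$, Player 1 may stay or move to $p$ or $q$. Both $p$ and $q$ lead to $w$. There Player 0 moves to $a$ or $b$, each of which has only a self-loop.

For $x,y\in\{a,b\}$, let $S_{xy}$ be the strategy from $u$ that answers $p$ with $x$ and $q$ with $y$. There are uncountably many other strategies, since the answer may depend on the time spent at $u$.

## 3 Strategies with Minimal Shape

Instead of comparing edge profiles, we compare the trees themselves.

**Definition 3.** A strategy $T$ is a *minor* of a strategy $S$ if there is a map $\iota\colon T\to S$ that preserves steps and satisfies $\iota(\rho)w\sqsubseteq\iota(\rho w)$ whenever $\rho,\rho w\in T$. The root need not be mapped to the root.

A strategy $S$ is *self-similar* if $S_\rho=S_{\rho'}$ for all nodes $\rho\sqsubseteq\rho'$ that end in the same position.

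Substrategies of self-similar strategies are self-similar, and substrategies of minors of $S$ are minors of $S$.

**Lemma 4.** *A game has only finitely many self-similar strategies.*

*Proof.* Take two different self-similar strategies from $v$ and a shortest common node at which their steps differ. If this node had the form $\rho_1w\rho_2w\rho_3$, then $\rho_1w\rho_3$ would be a shorter one. So a self-similar strategy is determined by its steps at the finitely many simple paths. ∎

Read each node of $S$ as a word over $E$, and let $L(S)$ be the set of all scattered subwords of these words. If $T$ is a minor of $S$, then the edge sequence of every play of $T$ is a subsequence of that of a play of $S$. In particular, $L(T)\subseteq L(S)$. A self-similar strategy cannot be reduced even in this weak sense.

**Proposition 5.** *Let $S,T$ be strategies from the same position. If $S$ is self-similar and $L(T)\subseteq L(S)$, then $T=S$.*

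*Proof.* We show by induction on $k$ that, for every self-similar $S$ from $v_0$, each path $v_0\dots v_k$ whose edge word is in $L(S)$ is a node of $S$. The case $k=0$ is clear.

For $k>0$, embed the word into a branch of $S$. Its first edge is matched at a node $\rho$ ending in $v_0$, and $S_\rho=S$. Hence $v_0v_1\in S$, and the rest of the word lies in $L(S_{v_0v_1})$. The induction hypothesis applies.

Thus $T\subseteq S$. Since both are strategies, they are equal. ∎

Conversely, for half-positional objectives, every winning strategy can be reduced to a self-similar one.

**Theorem 6 (Self-Similar Minors).** *A prefix-independent objective $W$ is half-positional if, and only if, in every finite game with objective $W$, every winning strategy has a self-similar winning minor from the same position.*

*Proof.* Let $W$ be half-positional and let $S$ be winning. For $\rho\in S$, let $M(\rho)$ be the set of self-similar winning minors of $S_\rho$, from arbitrary positions. This set is finite and closed under substrategies. Call $\rho$ *good* if $M(\rho)$ contains a strategy from $\operatorname{last}(\rho)$, and *bad* otherwise. We show that no node is bad.

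The *type* of $\rho$ consists of its step $(v,N)$ and the family $(M(\rho w))_{w\in N}$. By Lemma 4 there are finitely many types. Let $\Theta(\rho)$ be the set of types of nodes $\rho'\sqsupseteq\rho$. Both $M$ and $\Theta$ can only shrink along a branch.

Suppose that there is a bad node, and choose one, $\rho_0$, with $|M(\rho_0)|+|\Theta(\rho_0)|$ minimal. Put $M=M(\rho_0)$, $\Theta=\Theta(\rho_0)$ and $v=\operatorname{last}(\rho_0)$. From now on we consider only nodes $\rho\sqsupseteq\rho_0$. By minimality,
$$M(\rho)=M\quad\text{and}\quad\Theta(\rho)=\Theta\qquad\text{for every bad }\rho. \tag{1}$$
Let $U$ be the set of initial positions of strategies in $M$. Good nodes end in $U$, and by (1), bad nodes do not. Let $B$ be the set of positions of bad nodes. Then $v\in B$ and $B\cap U=\varnothing$.

*Choosing the steps.* We form a finite game on $B\,\dot\cup\,M$.

- A member of $M$ has the owner and colour of its root, and edges to its immediate substrategies. All plays inside $M$ are winning.
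- A position $b\in B$ keeps its owner, its colour, and those outgoing edges that occur in $S_{\rho_0}$. An edge to $u\in U$ is redirected to a member of $M$ that starts at $u$.

Player 0 wins this game from $v$ by following $S_{\rho_0}$ as long as the play stays in $B$. So there is a positional winning strategy $\sigma$ from $v$. We extend it arbitrarily to positions that it does not reach.

For each $b\in B$, choose a type $\theta_b\in\Theta$ whose step is at $b$ and agrees with $\sigma$. If $u\in U$ is a successor in this step, then the $u$-child of a node of type $\theta_b$ is good. So the $u$-component of $\theta_b$ contains a strategy $T_{b,u}\in M$ from $u$.

Let $T$ be the strategy from $v$ that follows $\sigma$ on $B$ and continues with $T_{b,u}$ when it moves from $b\in B$ to $u\in U$. It is winning by the choice of $\sigma$ and prefix-independence.

*$T$ is self-similar.* All positions in $T_{b,u}$ lie in $U$, because $M$ is closed under substrategies. Hence positions of $B$ occur only in the initial part of $T$, where the substrategy depends only on the position. Two occurrences of a position of $U$ on one branch lie in the same copy of some $T_{b,u}$, which is self-similar.

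*$T$ is a minor of $S_{\rho_0}$.* We define $\iota$ from the root downwards, placing the root at or below $\rho_0$. Suppose that $\tau\in T$ ends in $b\in B$ and has to be placed at or below a given bad node. By (1), there is a node of type $\theta_b$ there, and we take it as $\iota(\tau)$. For a child $\tau w$ with $w\in B$, the node $\iota(\tau)w$ is bad, and we continue from it. For a child $\tau u$ with $u\in U$, we have $T_{b,u}\in M(\iota(\tau)u)$, which provides the map on that entire subtree.

Thus $\rho_0$ is good, a contradiction.

For the converse, let $S$ be a self-similar winning strategy. Its substrategies form a finite graph, as above. By self-similarity, each strongly connected component contains at most one strategy from any given position. Order the components linearly so that no edge goes upwards. For each position $w$ occurring in $S$, let $S^w$ be the substrategy from $w$ in the lowest possible component, and let $\sigma$ take the first step of $S^w$.

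Along a play $w_0w_1\dots$ of $\sigma$, the component of $S^{w_i}$ never goes up, so it is eventually constant. From then on, $S^{w_{i+1}}$ is an immediate substrategy of $S^{w_i}$. A suffix of the play is therefore a play of a substrategy of $S$. Hence $\sigma$ is winning. ∎

We next locate self-similar strategies in the hierarchy of [10]. The argument adapts the proof given there that absorption-dominant winning strategies are persistent.

**Proposition 7.** *In a parity game, let $S$ be a winning strategy whose profile is minimal among the winning strategies from $v$. Then $S$ is self-similar and absorption-dominant.*

*Proof.* Let $U$ and $I$ be the sets of positions and edges that occur infinitely often in $S$. Beyond some depth, $S$ uses only edges in $I$. So Player 0 wins from every position of the subgame $(U,I)$, and does so with a single positional strategy $\sigma$.

Switching from $S$ to $\sigma$ at the first visit to $U$ gives a winning strategy whose profile is at most that of $S$. The profiles are therefore equal, so $S$ itself follows $\sigma$ on $U$ and never leaves $U$. A position outside $U$ cannot repeat on a branch, since replacing the earlier subtree by the later one would lower a finite edge count. Thus $S$ is self-similar.

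If any strategy from $v$ has a profile at most that of $S$, then each of its plays eventually stays in $I$ and follows $\sigma$. That strategy is winning, so its profile equals that of $S$. ∎

For winning strategies in parity games we thus have the following inclusions, the first of which is from [10]:
$$\text{positional}\subseteq\text{absorption-dominant}\subseteq\text{self-similar}\subseteq\text{persistent}.$$

**Example 8.** The last two inclusions are strict. In Example 2, all strategies from $u$ are persistent, and exactly the four strategies $S_{xy}$ are self-similar. Every strategy uses $wa$ or $wb$ infinitely often, so only $S_{aa}$ and $S_{bb}$ are absorption-dominant.

## 4 A Short Tour of Absorptive Valuations

This section introduces the structures that replace semirings, and the two facts about fixed points that we need.

### 4.1 Operations

Let $K$ be a complete lattice with join $+$, least element $0$ and greatest element $1$. Infinite sums denote suprema. Throughout, we assume that
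$$a+\bigwedge\mathcal C=\bigwedge_{c\in\mathcal C}(a+c)\qquad\text{for all }a\in K\text{ and non-empty chains }\mathcal C\subseteq K. \tag{C}$$
This is one of the laws of full continuity in [10].

**Definition 9.** An *absorptive valuation* $\pi$ of a game in $K$ assigns to each step $(v,N)$ an operation $\pi_{v,N}\colon K^N\to K$ that is

- *additive*: it preserves binary joins in each argument separately;
- *absorptive*: $\pi_{v,N}(\mathbf x)\le x_w$ for all $\mathbf x$ and all $w\in N$.

Such an operation $f$ is monotone and distributes over finite sums, including the empty one. Expanding the left-hand side below and absorbing all terms that involve $z$ gives
$$f(x_1+z,\dots,x_k+z)\le f(x_1,\dots,x_k)+z. \tag{2}$$

**Example 10.** We use the following valuations.

*(a) Semirings.* Let $K$ be a semiring, not necessarily commutative, with $1+a=1$ for all $a$. Assume that it is fully continuous: its natural order is a complete lattice, and both operations preserve suprema and infima of non-empty chains in each argument. Given edge values $\pi(e)$ and a linear order on $V$, put
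$$\pi_{v,N}(\mathbf x)=\prod_{w\in N}\pi(vw)\,x_w.$$
For commutative $K$, these are the edge-tracking interpretations of [10].

*(b) Budgets.* Let $c\colon E\to[0,\infty)^k$. Let $K$ consist of the upward-closed subsets of $[0,\infty]^k$, ordered by inclusion, and put
$$\pi_{v,N}(\mathbf x)=\bigcap_{w\in N}\{c(vw)+b\mid b\in x_w\},$$
where $c(vw)+b$ is a sum of vectors.

*(c) Words.* For a finite alphabet $\Sigma$, let $\mathcal D$ be the set of non-empty subword-closed languages, ordered by inclusion. Let $\mathbb W[\Sigma]$ consist of the upward-closed subsets of $\mathcal D$. Writing ${\uparrow}$ for upward closure, define
$$x+y=x\cup y,\qquad x\cdot y={\uparrow}\{LL'\mid L\in x,\ L'\in y\}.$$
This is a semiring with greatest element $1=\mathcal D$. We identify a letter $e$ with ${\uparrow}\{\{\varepsilon,e\}\}$, so that $e\cdot x=\{L\in\mathcal D\mid e^{-1}L\in x\}$.

The semiring is fully continuous. The only non-trivial point is that products preserve intersections of chains. Suppose that $M\in x\cdot y$ for all $y$ in a chain. In a witness $LL'\subseteq M$, we may enlarge $L'$ to $\bigcap_{s\in L}s^{-1}M$. By Higman's lemma [13], $M$ is regular, so there are only finitely many such intersections. One witness therefore works for the entire chain. The other argument is symmetric.

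*(d) Plays.* The valuation $\pi^{\mathsf{play}}$ in $\mathbb W[E]$ uses the product for consecutive moves and intersection for the choices of Player 1:
$$\pi^{\mathsf{play}}_{v,N}(\mathbf x)=\bigcap_{w\in N}(vw)\cdot x_w.$$

### 4.2 Trees and Fixed Points

Fix an absorptive valuation $\pi$. By a *tree* we now mean a strategy in which some nodes may have been turned into leaves, each leaf carrying an element of $K$.

**Definition 11.** A labelling $\lambda\colon T\to K$ is *sound* if each leaf is labelled by at most the element it carries, and
$$\lambda(\rho)\le\pi_{v,N}\big((\lambda(\rho w))_{w\in N}\big)$$
at each inner node $\rho$ with step $(v,N)$. The *value* $\pi[\![T]\!]$ is the root label of the greatest sound labelling.

By the Knaster–Tarski theorem, the greatest sound labelling exists and satisfies all these conditions with equality. It labels every node with the value of its subtree, since sound labellings can be restricted to subtrees and extended from subtrees by $0$. By absorption, *values never decrease along a branch*.

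Suppose that the operations preserve infima of descending sequences, as they do in Example 10. Then $\pi[\![S]\!]$ is the infimum of the values of the finite-depth truncations of $S$, with $1$ at the leaves. This gives the expected values.

- In a commutative semiring, $\pi[\![S]\!]=\prod_e\pi(e)^{\#_e(S)}$, where $a^\infty=\bigwedge_j a^j$. This is the definition in [10].
- For budgets, $\pi[\![S]\!]$ is the set of vectors that bound the total cost of every play of $S$.
- For plays, $\pi^{\mathsf{play}}[\![S]\!]={\uparrow}\{L(S)\}$.

**Lemma 12.** *If a strategy $T$ is a minor of a strategy $S$, then $\pi[\![S]\!]\le\pi[\![T]\!]$.*

*Proof.* Let $\lambda$ be the greatest sound labelling of $S$. We have $\lambda(\iota(\rho)w)\le\lambda(\iota(\rho w))$, so $\lambda\circ\iota$ is sound on $T$. Its root label is at least $\pi[\![S]\!]$. ∎

Call $g\colon K\to K$ *non-expansive* if it is monotone and $g(x+z)\le g(x)+z$ for all $x,z$. This is the order dual of a strong function in the sense of [9]. If some leaves of a tree $T$ carry a variable $x$, we write $T(x)$ for its value.

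**Lemma 13.** *The function $T(x)$ is non-expansive. If $T$ has an $x$-leaf, then $T(x)\le x$.*

*Proof.* Monotonicity is clear, and the second claim holds because values never decrease along a branch. Let $\lambda_x^\beta$ be the stages of the transfinite iteration that descends from the constant labelling $1$ to the greatest sound labelling. Then
$$\lambda^\beta_{x+z}(\rho)\le\lambda^\beta_x(\rho)+z$$
for all nodes $\rho$, by induction on $\beta$. The successor case is immediate at leaves and follows from (2) at inner nodes. The limit case follows from (C). ∎

The next lemma is our counterpart of [9, Corollary 9].

**Lemma 14.** *For finitely many non-expansive functions $g_i$, we have $\operatorname{gfp}\big(\sum_i g_i\big)=\sum_i\operatorname{gfp}(g_i)$.*

*Proof.* Sums of non-expansive functions are non-expansive, so it suffices to treat two functions $g,h$. The inequality $\ge$ follows from monotonicity.

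Let $c=\operatorname{gfp}(g+h)$, and let $g_\beta,h_\gamma$ be the stages of the iterations of $g,h$ from $1$. We prove $c\le g_\beta+h_\gamma$ by lexicographic induction on $(\beta,\gamma)$. This is trivial if one index is $0$, and follows from (C) if one is a limit. If both are successors, then
$$c=g(c)+h(c)\le g(g_{\beta-1}+h_\gamma)+h(g_\beta+h_{\gamma-1})\le g_\beta+h_\gamma.$$
For large $\beta,\gamma$, this is the claim. ∎

## 5 Computing Strategies with Absorptive Valuations

We now connect the strategies of Section 3 with the formula for the winning region.

### 5.1 The Formula

For $\mathbf x\in K^V$, let $P_v(\mathbf x)$ be the sum of $\pi_{v,N}(\mathbf x|_N)$ over all steps $(v,N)$ at $v$. Write $\eta_j$ for $\operatorname{gfp}$ if $j$ is even and for $\operatorname{lfp}$ if $j$ is odd. The usual formula for parity games [6, 16] has the value
$$\pi[\![\mathsf{win}_0(v)]\!]:=\Big(\eta_0\mathbf X^0.\ \eta_1\mathbf X^1\dots\eta_d\mathbf X^d.\ \big(P_u(\mathbf X^{\Omega(u)})\big)_{u\in V}\Big)_v. \tag{3}$$
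For Büchi games and commutative semirings, this is the equation system of [10].

### 5.2 Connection to Strategies

**Theorem 15 (Sum of Strategies).** *Let $\mathcal G$ be a finite parity game, $K$ a complete lattice satisfying* (C)*, and $\pi$ an absorptive valuation of $\mathcal G$ in $K$. For every position $v$,*
$$\begin{aligned}\pi[\![\mathsf{win}_0(v)]\!]&=\sum\{\pi[\![S]\!]\mid S\text{ is a winning strategy from }v\}\\&=\sum\{\pi[\![S]\!]\mid S\text{ is a self-similar winning strategy from }v\}.\end{aligned}$$
*The last sum is finite.*

Before the proof, we show why the index set of [10] has to be enlarged.

**Example 16.** In Example 2, let $up$ and $wa$ cost $(1,0)$, let $uq$ and $wb$ cost $(0,1)$, and let the other edges be free. In the budget valuation, the formula has the value ${\uparrow}\{(1,0),(0,1)\}$ at $w$. At $u$ it has the value
$${\uparrow}\{(2,0),(1,1)\}\cap{\uparrow}\{(1,1),(0,2)\}={\uparrow}\{(1,1)\}.$$
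This is the value of $S_{ba}$. The absorption-dominant strategies $S_{aa}$ and $S_{bb}$ only give ${\uparrow}\{(2,1),(1,2)\}$.

We first prove a version of the theorem with one variable per position. Enumerate $V$ as $v_1,\dots,v_n$ with $\Omega(v_1)\le\dots\le\Omega(v_n)$. Define monotone maps $\operatorname{sol}_i\colon K^i\to K^V$ by letting $\operatorname{sol}_n$ be the identity and, for $i<n$ and $u=v_{i+1}$,
$$\operatorname{sol}_i(\mathbf a)=\operatorname{sol}_{i+1}(\mathbf a,b),\qquad\text{where }b=\eta_{\Omega(u)}\,x.\ P_u(\operatorname{sol}_{i+1}(\mathbf a,x)). \tag{4}$$

Let $A_1,\dots,A_i$ be disjoint finite sets of *names*, possibly empty. An *$i$-tree* is a tree whose leaves are exactly its nodes at $v_1,\dots,v_i$, with each leaf at $v_j$ carrying a name from $A_j$. It is *winning* if all its infinite branches are. An assignment $\alpha$ of elements of $K$ to the names gives each $i$-tree a value $T[\alpha]$. It also determines the tuple
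$$\mathbf a^\alpha=\Big(\sum\alpha(A_1),\dots,\sum\alpha(A_i)\Big).$$
We allow several names per position so that the induction also provides distributivity over infinitely many leaves.

**Proposition 17.** *For all $0\le i\le n$, all $A_1,\dots,A_i$ and all $v\in V$:*

1. *Every winning $i$-tree $T$ from $v$ satisfies $T[\alpha]\le\operatorname{sol}_i(\mathbf a^\alpha)_v$ for all $\alpha$.*
2. *There is a finite set $\mathcal T$ of winning $i$-trees from $v$ such that $\operatorname{sol}_i(\mathbf a^\alpha)_v=\sum_{T\in\mathcal T}T[\alpha]$ for all $\alpha$.*

*Proof.* We use downward induction on $i$. For $i=n$, all $i$-trees are single leaves and both claims are immediate.

Let $i<n$ and $u=v_{i+1}$. Given $\alpha$, write $\mathbf a=\mathbf a^\alpha$ and $h(x)=P_u(\operatorname{sol}_{i+1}(\mathbf a,x))$, and let $b$ be as in (4). First take $A_{i+1}=\{x\}$. A *round* is a tree that begins with a step $(u,N)$ and continues with a winning $(i+1)$-tree from each $w\in N$. By the induction hypothesis and additivity, there is a finite set $\mathcal R$ of rounds, independent of $\alpha$, such that for all $x\in K$,
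$$R(x)\le h(x)\ \text{ for every round }R,\qquad h(x)=\sum_{R\in\mathcal R}R(x). \tag{5}$$

*Claim 1.* Let $\lambda$ be the greatest sound labelling of a winning $i$-tree $T$. Take a node $\rho$ at $u$ and cut its subtree at the next occurrences of $u$. The result is a round. So (5) gives:

> If all next occurrences of $u$ below $\rho$ have label at most $x$, then $\lambda(\rho)\le h(x)$.

If $\Omega(u)$ is even, let $x$ be the supremum of the labels of all occurrences of $u$. Then $x\le h(x)$, and so $x\le\operatorname{gfp}(h)=b$.

If $\Omega(u)$ is odd, no branch contains $u$ infinitely often, because $u$ has the least colour among $v_{i+1},\dots,v_n$. Well-founded induction on the occurrences of $u$ then gives $\lambda(\rho)\le h(b)=b$.

In both cases all occurrences of $u$ have label at most $b$. Cut $T$ at the first occurrences of $u$ and assign $b$ to the new leaves. The induction hypothesis yields $T[\alpha]\le\operatorname{sol}_{i+1}(\mathbf a,b)_v=\operatorname{sol}_i(\mathbf a)_v$.

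*Claim 2.* We first find a finite set $\mathcal U$ of winning $i$-trees from $u$, independent of $\alpha$, such that
$$b\le c:=\sum_{U\in\mathcal U}U[\alpha]. \tag{6}$$

If $\Omega(u)$ is odd, let $\mathcal U$ consist of the rounds in $\mathcal R$ without an $x$-leaf. All other rounds satisfy $R(c)\le c$ by Lemma 13. Hence $h(c)\le c$, and $b=\operatorname{lfp}(h)\le c$.

If $\Omega(u)$ is even, Lemmas 13 and 14 give $b=\sum_{R\in\mathcal R}\operatorname{gfp}(R)$. Let $R^\omega$ arise from $R$ by substituting $R$ for the $x$-leaves again and again. An infinite branch of $R^\omega$ either ends in one copy of $R$ or visits $u$ infinitely often, and it is winning in both cases. For $x=\operatorname{gfp}(R)$, the greatest sound labelling of $R$ has the label $x$ at the root and at all $x$-leaves. Its copies fit together to a sound labelling of $R^\omega$. Thus $\operatorname{gfp}(R)\le R^\omega[\alpha]$, and $\mathcal U=\{R^\omega\mid R\in\mathcal R\}$ satisfies (6).

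Now apply the induction hypothesis a second time. Take the members of $\mathcal U$ as the names in $A_{i+1}$, and extend $\alpha$ by $U\mapsto U[\alpha]$. We obtain a finite set $\mathcal T'$ of winning $(i+1)$-trees from $v$, independent of $\alpha$, with
$$\operatorname{sol}_i(\mathbf a)_v=\operatorname{sol}_{i+1}(\mathbf a,b)_v\le\operatorname{sol}_{i+1}(\mathbf a,c)_v=\sum_{T'\in\mathcal T'}T'[\alpha].$$
In each $T'$, replace every leaf named $U$ by the tree $U$. The result is a winning $i$-tree. Its value is at least $T'[\alpha]$, since the greatest sound labellings again fit together. Let $\mathcal T$ be the set of these trees. This proves $\le$ in Claim 2, and Claim 1 gives $\ge$. ∎

To pass to (3) we use Bekić's principle (see [1]). For a monotone map $(f,g)$ on a product of two complete lattices, the least fixed point is $(p,\operatorname{lfp}y.\,g(p,y))$, where $p=\operatorname{lfp}x.\,f(x,\operatorname{lfp}y.\,g(x,y))$. The same holds for greatest fixed points.

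*Proof of Theorem 15.* Define a parity game $\mathcal G'$ with positions $(u,j)$ of colour $j$, for $u\in V$ and $0\le j\le d$. For $j<d$, the only successor of $(u,j)$ is $(u,j+1)$, and the operation is the identity. The position $(u,d)$ has the successors $(w,\Omega(u))$ for $w\in uE$, and it inherits the owner and the operations of $u$. The equations of $\mathcal G'$ are
$$X^j_u=X^{j+1}_u\quad(j<d),\qquad X^d_u=P_u(\mathbf X^{\Omega(u)}).$$
By Bekić's principle, eliminating the variables of one colour successively, as in (4), amounts to taking their simultaneous fixed point. Doing so for $j=d,\dots,0$ shows that the $(v,0)$-component of $\operatorname{sol}_0$ is the expression (3). By Proposition 17 with $i=0$, it is the sum of the values of all winning strategies from $(v,0)$.

The strategies from $(v,0)$ arise from the strategies from $v$ by inserting finite chains of identity steps. This does not change values. It does not change the winner of a play either, since the least colour in the chain that follows $(u,d)$ is $\Omega(u)$. This proves the first equality.

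The second equality follows from Theorem 6 and Lemma 12. Finiteness is Lemma 4. ∎

**Corollary 18.**

1. *For a finite parity game with edge values in a commutative, absorptive, fully continuous semiring, $\pi[\![\mathsf{win}_0(v)]\!]$ is the sum over the absorption-dominant winning strategies from $v$. For Büchi games, this is the theorem of [10].*
2. *For a finite game with an $\omega$-regular objective and an absorptive valuation, the sum over all winning strategies is given by* (3) *in the product with a deterministic parity automaton for the objective.*

*Proof.* For 1, values are antitone in the profile, and the order on profiles is well-founded. So winning strategies of minimal profile suffice, and Proposition 7 applies. For 2, give each step of the product the operation of its projection. Projection is then a bijection on strategies from corresponding initial positions, and it preserves values and winning. ∎

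**Example 19.** Assumption (C) cannot simply be dropped, even for commutative semirings. The ideals of $\mathbb Z$ form an absorptive semiring and a complete lattice. Let all colours be $0$, and let Player 0 choose at $v$ between two cycles with values $(2)$ and $(3)$. The formula has the value $\mathbb Z$, since $(2)+(3)=\mathbb Z$. The value of a strategy is contained in arbitrarily long products of these two ideals, and is therefore $0$.

### 5.3 Strategy Analysis

A monomial in [10] describes a strategy only up to its edge profile. The play valuation identifies the strategies individually. It also shows that the index set in Theorem 15 is optimal in every game.

**Theorem 20.** *Let $v$ be a position of a finite parity game.*

1. *The map $S\mapsto L(S)$ is a bijection from the self-similar winning strategies from $v$ to the minimal languages in $\pi^{\mathsf{play}}[\![\mathsf{win}_0(v)]\!]$.*
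2. *A set $\mathcal S$ of winning strategies from $v$ satisfies $\pi[\![\mathsf{win}_0(v)]\!]=\sum_{S\in\mathcal S}\pi[\![S]\!]$ for all absorptive valuations $\pi$ if, and only if, it contains every self-similar one.*

*Proof.* By Theorem 15, $\pi^{\mathsf{play}}[\![\mathsf{win}_0(v)]\!]$ is the upward closure of the languages $L(S)$ of self-similar winning strategies from $v$. By Proposition 5, different such strategies have incomparable languages. This proves 1.

In 2, sufficiency is Theorem 15. Conversely, suppose that the equation holds for $\pi^{\mathsf{play}}$, and let $S$ be a self-similar winning strategy from $v$. Then $L(S)$ belongs to the left-hand side, so $L(T)\subseteq L(S)$ for some $T\in\mathcal S$. Proposition 5 gives $T=S$. ∎

One question raised in [10] is whether Player 0 can win while using a given edge only finitely often in each play. It is answered there by inspecting the polynomials at further positions. Here the value at the initial position is enough.

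**Corollary 21.** *Let $v$ be a position of a finite parity game.*

1. *Let $Q\subseteq E^\omega$ be closed under infinite subsequences. If some winning strategy from $v$ has all its plays in $Q$, then so does a self-similar one.*
2. *Let $D\subseteq E$. Player 0 can win from $v$ using each edge of $D$ finitely often per play if, and only if, $\pi^{\mathsf{play}}[\![\mathsf{win}_0(v)]\!]$ contains the language of words in which no edge of $D$ occurs twice.*

*Proof.* The plays of a minor are subsequences of plays of the original strategy, so 1 follows from Theorem 6.

In 2, sufficiency follows from Theorem 15. For necessity, we may take the strategy to be self-similar, by 1. If an edge occurred twice on one of its branches, the cycle between the two occurrences could be repeated forever. So each edge of $D$ occurs at most once per play, and Theorem 15 gives the claim. ∎

### 5.4 Evaluating the Sum

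The sum can have doubly exponentially many terms. If $k$ consecutive binary choices of Player 1 are followed by one binary choice of Player 0, we obtain $2^{2^k}$ self-similar strategies on $O(k)$ positions. For Büchi games, we can avoid both this enumeration and the infinite iteration on vectors.

Let $\Phi(\mathbf Y)$ be the inner least fixed point in (3), so that $\mathbf s=\operatorname{gfp}(\Phi)$ is the vector of values of the formula. A *segment* is a finite tree in which every branch ends immediately after its first step at a position in $F$. By additivity, stage $k$ of the iteration for $\Phi(\mathbf Y)_v$ is the sum of the values of all segments from $v$ of height at most $k$, with $Y_w$ on the leaves at $w$.

If a position repeats among the inner nodes of a branch, replacing the earlier subtree by the later one does not decrease the value (cf. [8]). So the iteration stops after $n$ stages. Hence $\Phi$ is computed by a circuit with $O(n|E|)$ joins and step operations.

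**Theorem 22.** *Let $\pi$ be an absorptive valuation of a Büchi game with $n$ positions. Define*
$$\mathbf y^0=\mathbf 0,\qquad y^{k+1}_v=\operatorname{gfp}x.\ \Phi^n(\mathbf y^k+x)_v,$$
*where $x\in K$ is added to every component. Then $y^n_v=\pi[\![\mathsf{win}_0(v)]\!]$ for all $v$. This uses $n^2$ greatest fixed points in one variable, each of a circuit of size $O(n^2|E|)$.*

*Proof.* For $\mathbf s\le\mathbf y^n$, we show by induction on $k$ that every self-similar winning strategy $S$ from $v$ in which at most $k$ positions occur has value at most $y^k_v$. The case $k=0$ is vacuous.

Let $c=\pi[\![S]\!]$ and let $\rho$ be a node at $w$. If $v$ occurs in $S_\rho$, then $\rho$ lies between two nodes of value $c$, so it has value $c$. Otherwise its value is at most $y^{k-1}_w$, by induction. Since $S$ is winning, König's lemma shows that it begins with $n$ layers of segments. Therefore $c\le\Phi^n(\mathbf y^{k-1}+c)_v$, and so $c\le y^k_v$. Theorem 15 now gives $\mathbf s\le\mathbf y^n$.

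For the converse, by monotonicity and induction on $k$, it suffices to prove
$$\operatorname{gfp}x.\ \Phi^n(\mathbf s+x)_v\le s_v.$$
By additivity, $\Phi^n(\mathbf s+x)_v$ is a finite sum of functions $T(x)$, where $T$ consists of $n$ layers of segments and each leaf at $w$ carries $x$ or $s_w$. By Lemmas 13 and 14, it remains to show that $c:=\operatorname{gfp}(T)\le s_v$ for each such $T$.

Evaluate $T$ at $x=c$. A *joint* is a node where a segment begins or ends, and its *level* is the number of layers below it. Call a joint *live* if its subtree contains an $x$-leaf. A live joint has value $c$, because it lies between the root and a leaf of value $c$. Any other joint at $w$, of level $j$, has value at most $\Phi^j(\mathbf s)_w=s_w$. We may therefore assume that the root is live.

Let $B_j$ be the set of positions of live joints of level at least $j$. Then $V\supseteq B_0\supseteq\dots\supseteq B_n\ni v$, so $B_j=B_{j+1}$ for some $j<n$. Put $Y_w=s_w+c$ for $w\in B_j$, and $Y_w=s_w$ otherwise.

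Each $w\in B_j$ is the position of a live joint of level at least $j+1$. The values at the ends of the segment starting there are bounded by the corresponding entries of $\mathbf Y$. Hence $c\le\Phi(\mathbf Y)_w$. As also $\mathbf s=\Phi(\mathbf s)\le\Phi(\mathbf Y)$, we get $\mathbf Y\le\Phi(\mathbf Y)$. Thus $\mathbf Y\le\mathbf s$, and $c\le s_v$. ∎

In a commutative, absorptive, fully continuous semiring, a polynomial $p$ in one variable has $\operatorname{gfp}(p)=p(0)+p(1)^\infty$, by Lemma 14. There, Theorem 22 gives a polynomial number of sums, products and infinitary powers, in agreement with [15]. This simplification depends on commutativity.

**Proposition 23.** *For every $k\ge1$, there is a Büchi game with $3k+1$ positions, a position $v$, and a semiring valuation in some $\mathbb W[\Sigma]$ whose edge values are letters or $1$, with the following property. Every circuit that computes $\pi[\![\mathsf{win}_0(v)]\!]$ from $0$, $1$ and the letters, using $+$, $\cdot$ and ${}^\infty$, has at least $2^k$ gates ${}^\infty$.*

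*Proof.* For $i\in\mathbb Z_k$ and $j\in\{0,1\}$, Player 0 can move from $p_i$ to $q_{i,j}$ along an edge with letter $a_{i,j}$. From $q_{i,j}$, Player 1 can move to $p_{i+1}$ with value $1$, or to $z$ with letter $b_{i,j}$. The position $z$ is last in the order and has a self-loop of value $1$. All letters are distinct, $F=V$, and $v=p_0$.

The self-similar strategies from $p_0$ are the positional ones, indexed by $t\in\{0,1\}^k$. Put $A_t=\{a_{i,t_i}\mid i\in\mathbb Z_k\}$ and $B_t=\{b_{i,t_i}\mid i\in\mathbb Z_k\}$. Strategy $t$ has the value
$$\bigwedge_m(a_{0,t_0}\cdots a_{k-1,t_{k-1}})^m\,(b_{k-1,t_{k-1}}\cdots b_{0,t_0})^m={\uparrow}\{A_t^*B_t^*\}.$$
By Theorem 15, the minimal languages in the output are exactly the $A_t^*B_t^*$.

Lemma 14, applied to the maps $x\mapsto yx$ and $x\mapsto y'x$, gives $(y+y')^\infty=y^\infty+y'^\infty$. Moreover, $({\uparrow}\{L\})^\infty={\uparrow}\{\Gamma^*\}$, where $\Gamma$ is the set of letters in $L$. By induction, all gates have finitely generated values. In particular, each ${}^\infty$-gate $g$ has the value ${\uparrow}\{\Gamma^*\mid\Gamma\in\mathcal A_g\}$ for some family $\mathcal A_g$ of alphabets.

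Treat the ${}^\infty$-gates as inputs and multiply out the circuit. The output is then generated by products of factors $\{\varepsilon,e\}$ and $\Gamma^*$, where $\Gamma\in\mathcal A_g$ is chosen independently at each occurrence of a gate $g$. By minimality, $A_t^*B_t^*$ equals one of these products.

Suppose that every family $\mathcal A_g$ containing $A_t$ also contains some $A_{t'}$ with $t'\ne t$. Replace every factor $A_t^*$ of our product by such an $A_{t'}^*$. The resulting language $M$ belongs to the output, so it includes some $A_s^*B_s^*$. All $b$-letters of $M$ lie in $B_t$, which forces $s=t$.

Thus $A_t^*\subseteq M$. By considering a high power of a word that lists $A_t$, we see that some factor $\Gamma^*$ of $M$ has $\Gamma\supseteq A_t$. This cannot be one of the new factors. So $\Gamma^*\subseteq A_t^*B_t^*$, which forces $\Gamma=A_t$. But all such factors were replaced, a contradiction.

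Hence, for each $t$, some family $\mathcal A_g$ contains $A_t$ and no other $A_{t'}$. These $2^k$ gates are distinct. ∎

## 6 Conclusion

For finite parity games, the Sum-of-Strategies Theorem needs no semiring. Additive, absorptive operations on a complete lattice satisfying (C) are enough. The formula for the winning region can therefore be used to analyse the order of moves and the costs of individual plays, as well as edge counts.

The strategies that matter in this setting are exactly the self-similar ones. They suffice for all absorptive valuations, and the play valuation needs each of them. By Theorem 6 and Lemma 12, the sum over all winning strategies reduces to them for every prefix-independent half-positional objective, including Rabin and mean-payoff objectives.

We have treated a fixed finite game throughout. Whether the analysis of game repairs in [10], which also tracks absent edges, has a useful counterpart for general operations remains open.
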